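# Sample Complexity of Chance Constrained Optimization with Dependent Observation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scenario approach when each scenario in $\mathbf R^p$ is observed with an error of norm at most $r$, and the errors may depend on the whole sample. Enforcing the constraint on a fixed ball around each observation then gives no guarantee, however large the ball. We show that randomizing the centers and radii of the balls restores the guarantee, for convex and non-convex problems and under Wasserstein drift. For convex problems in a static environment, we determine the sample complexity up to absolute constants for every permitted radius $R>r$. The lower bound covers every rule that builds the uncertainty set from the observations alone. At fixed confidence, the error-free rate is recovered exactly when $R/r$ is at least of order $\sqrt p+\ln(1/\epsilon)$, where $\epsilon$ is the risk level.

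## I. Introduction

The scenario approach replaces a chance constraint by finitely many sampled constraints. For a convex problem in $d$ variables, order $(d+\ln(1/\beta))/\epsilon$ independent scenarios bring the violation probability below $\epsilon$ with confidence $1-\beta$ [2], [3]. Nothing is assumed about how the constraint depends on the uncertainty. For non-convex problems, the size of an invariant set takes the place of $d$ [4].

Recorded scenarios are rarely exact. Shukla, Zhang and Xie [1] suppose that the true scenario lies in a ball around an observation, and they impose the constraint on the whole ball. They mention state estimation and Kalman filtering in this context. The error of a filter depends on earlier data, however, while the proofs in [1] treat the observations as independent. We therefore ask: *how many scenarios, and how much enlargement of the balls, are needed when only the size of the errors is known?*

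Dependence may look harmless, since the robust solution satisfies every true scenario. But scenario theory certifies only the optimizer, and dependent errors can steer the optimizer to a bad feasible point.

Earlier work does not answer the question. The robustified sampled programs of [5], [6], [7] use independent data. Campi et al. [8] study perturbations at deployment time, and note that their theory also covers a fixed map applied to each training point separately, which preserves independence. Bounds that are uniform over the feasible region, such as [7], [9], tolerate our errors. They need a finite decision set, Lipschitz constraints or a bound on a VC-type complexity, and convexity provides none of these. In classification, Larsen, Pabbaraju and Shetty [10] study a related loss of independence, caused by inserting correctly labeled points. Ashtiani, Pathak and Urner [11] combine enlarged balls with random perturbations against test-time attacks.

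### A. Summary of Contributions

Let the uncertainty set extend to distance $R=Lr$ from the observations. For convex problems and every $L>1$, we prove that the optimal number of scenarios is, up to absolute constants,

$$
\frac1\epsilon\left[d\left(1+p\ln\frac{L^2}{L^2-1}+\frac{\ln(1/\epsilon)}{L}\right)+\ln\frac1\beta\right]. \tag{1}
$$

Thus any enlargement suffices if enough scenarios are available. For $L\ge2$ the factor multiplying $d$ is of order $1+p/L^2+\ln(1/\epsilon)/L$, so the enlargement that restores the classical rate does not depend on $d$.

The optimal method still solves one robust scenario problem with one ball per observation. It also gives a posteriori bounds for non-convex problems under the drift models of [1]. Its guarantee tends to the exact bound of [3] as $L\to\infty$.

Some tools are borrowed. Adding noise to limit overfitting comes from differential privacy [12], as does the use of Hölder's inequality with Gaussian likelihood ratios [13]. Exponential radii are familiar from graph decompositions [14]. A direct privacy argument would pay for all $N$ observations. Our main step, Lemma 2, pays only for those in the invariant set.

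Section II sets up the problem. Sections III and IV prove the upper and lower bounds, and Section V evaluates the constants. Norms are Euclidean, $B(z,t)$ is the closed ball, and $[N]=\{1,\dots,N\}$. As usual in scenario theory, solutions and violation events are assumed measurable.

## II. Chance Constrained Optimization with Dependent Observation Errors

### A. Robust Scenario Problems

For a compact set $\mathcal U\subset\mathbf R^p$, consider

$$
\mathrm{RP}(\mathcal U):\qquad \min_{x\in\chi\subseteq\mathbf R^d} c^\top x\quad\text{s.t.}\quad f(x,\zeta)\le0\ \text{ for all }\zeta\in\mathcal U .
$$

We say that $x$ *satisfies* $\mathcal U$ if it meets these constraints.

**Assumption 1 (Uniqueness).** For every compact $\mathcal U$, including the empty set, $\mathrm{RP}(\mathcal U)$ has a unique solution $x(\mathcal U)$.

This assumption is in force throughout. It implies

$$
\mathcal U\subseteq\mathcal U'\ \text{ and }\ x(\mathcal U)\text{ satisfies }\mathcal U'\quad\Longrightarrow\quad x(\mathcal U')=x(\mathcal U). \tag{2}
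$$

**Assumption 2 (Convexity).** The set $\chi$ is closed and convex, each $f(\cdot,\zeta)$ is convex, and each $\mathrm{RP}(\mathcal U)$ has a feasible set with non-empty interior.

**Definition 1 (Observation model).** The true scenarios $\xi_i\sim\mathbb P_i$, $i\in[N]$, are independent. The observations satisfy $\|\eta_i-\xi_i\|\le r$, and their joint law with the scenarios is otherwise arbitrary. The violation probability of $x$ is $\mathbb V(x)=\mathbb P_{N+1}\{\zeta:f(x,\zeta)>0\}$.

We assume $d_{\mathrm W}(\mathbb P_i,\mathbb P_{N+1})\le\rho_i$ in the 1-Wasserstein distance, which covers Models A and B of [1]. The environment is *static* if all $\rho_i$ vanish.

**Definition 2 (Invariant set).** For compact sets $A=(A_1,\dots,A_N)$ and $J\subseteq[N]$, let $x_J(A)=x(\bigcup_{i\in J}A_i)$ and $x(A)=x_{[N]}(A)$. Call $J$ *invariant* if $x_J(A)=x(A)$. Let $I(A)$ be the first invariant set, ordering sets by cardinality and then lexicographically.

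By (2), supersets of invariant sets are invariant. We use two classical facts.

**Proposition 1 ([2, Theorem 3], [3]).** Let Assumption 2 hold.

1. At most $d$ of the sets $A_i$ are support constraints, meaning that removing that one set changes the solution. Applied to the subproblem indexed by $I(A)$, this gives $|I(A)|\le d$.
2. If the $A_i$ are i.i.d., the probability that $x(A)$ fails to satisfy a fresh copy exceeds $\epsilon$ with probability at most
$$\beta_0:=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

The robust scenario problem of [1] is $\mathrm{RP}(\bigcup_iB(\eta_i,r_i))$. Under Definition 1, no choice of fixed radii gives it a guarantee.

**Proposition 2.** Fix $N$, $r>0$, radii $r_1,\dots,r_N\geq 0$ and an integer $M>N$. There is a static problem with $d=2$, $p=3$ and jointly convex $f$, satisfying Assumptions 1 and 2, in which $\mathbb V(x(\bigcup_iB(\eta_i,r_i)))\ge1-N/M$ almost surely. All observations have the same error, a linear function of the sample mean.

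The proof is in the Appendix.

### B. Uncertainty Set Designs

**Definition 3 (Design).** A *design* with enlargement $L$ is a rule, possibly using fresh randomness, that maps $(\eta_1,\dots,\eta_N)$ to a compact set $\mathcal U$ with

$$
\bigcup_iB(\eta_i,r)\subseteq\mathcal U\subseteq\bigcup_iB(\eta_i,Lr). \tag{3}
$$

It may depend on $N,d,p,r,L,\epsilon,\beta$, but not on $(c,\chi,f)$ or the distribution.

The first inclusion makes the solution feasible for every true scenario. The second keeps its cost at most that of the robust scenario problem with radius $Lr$.

**Definition 4 (Sample complexity).** A design is *valid* if $\Pr\{\mathbb V(x(\mathcal U))>\epsilon\}\le\beta$ for every problem in $d$ variables satisfying Assumptions 1 and 2 and every static observation model. Let $N^*$ be the least $N$ for which a valid design exists.

## III. Scenario Approach with Randomized Balls

**Definition 5 (Randomized balls).** Fix $D>0$, $\Lambda\ge1$ and drift margins $s_i\ge0$. Put

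$$
\lambda=\frac\Lambda D,\qquad \sigma=\frac{D}{\sqrt p+\sqrt{2\Lambda}},\qquad \gamma=2\exp(-\Lambda).
$$

Let $Q$ be the law of an independent pair $(Z,E)$, where $Z\sim\mathcal N(0,\sigma^2I_p)$ and $E$ is exponential with rate $\lambda$. Independently of the data and of each other, draw pairs $(Z_i,E_i)$ from $Q$ conditioned on $\|Z\|\le D$ and $E\le D$. Set

$$
A_i=B(\eta_i+Z_i,\ r+s_i+D+E_i),\qquad x^*=x(A),\qquad I^*=I(A).
$$

The conditioning event has probability at least $1-\gamma$, because $Q\{\|Z\|>\sigma(\sqrt p+t)\}\le\exp(-t^2/2)$. Moreover,

$$
B(\xi_i,s_i)\subseteq B(\eta_i,r+s_i)\subseteq A_i\subseteq B(\eta_i,r+s_i+3D). \tag{4}
$$

We take $s_i>0$ when $\rho_i>0$, and read $\rho_i/s_i$ as $0$ when $\rho_i=0$.

We first show that shrinking the constraints outside the invariant set changes nothing. No non-degeneracy condition is needed.

**Lemma 1.** If $A_i'=A_i$ for $i\in I(A)$ and $A_i'\subseteq A_i$ otherwise, then $x(A')=x(A)$ and $I(A')=I(A)$.

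*Proof.* Write $I=I(A)$ and $x=x(A)$. The point $x_I(A')=x$ satisfies every $A_i'$. By (2), $x(A')=x$, so $I$ is invariant for $A'$.

If $J$ is invariant for $A'$, then $x_J(A')=x$ satisfies the larger set $\bigcup_{i\in J}A_i$. By (2), $J$ is invariant for $A$, so it cannot precede $I$. ∎

We compare Definition 5 with an experiment that has no observation errors. Independently for each $i$, with $(Z,E)\sim Q$ unconditioned, let

$$
A_i^\circ=\begin{cases}B(\xi_i,s_i)\cup B(\xi_i+Z,\ r+s_i+D+E)&\text{with probability }\exp(-\lambda r),\\ B(\xi_i,s_i)&\text{otherwise.}\end{cases}
$$

These sets are independent.

**Lemma 2.** For $a>0$, let $\kappa_a=\frac{2a}{1+a}\lambda r+\frac{ar^2}{2\sigma^2}$. For every $\epsilon$ and $k$,

$$
\Pr\{\mathbb V(x^*)>\epsilon,\ |I^*|\le k\}\le\frac{\exp(k\kappa_a)}{(1-\gamma)^{N}}\ \Pr\{\mathbb V(x(A^\circ))>\epsilon,\ |I(A^\circ)|\le k\}^{\frac a{1+a}} .
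$$

*Proof.* Condition on all scenarios and observations, and put $e_i=\eta_i-\xi_i$. For $\omega=(z,t)\in\mathbf R^p\times[0,\infty)$ and an extra symbol $\dagger$, define

$$
A_i(\omega)=B(\xi_i,s_i)\cup B(\eta_i+z,\ r+s_i+D+t),\qquad A_i(\dagger)=B(\xi_i,s_i).
$$

The solution $x$ and the invariant set $I$ are now functions of $(\omega_1,\dots,\omega_N)$. Let $\mathcal E=\{\mathbb V(x)>\epsilon,\ |I|\le k\}$.

*Step 1: a change of measure on the invariant set.* Fix $b\ge0$ and vectors $v_i$ with $\|v_i\|\le b$. Define

$$
T_i(z,t)=\begin{cases}(z+v_i,\ t-b)&t\ge b,\\ \dagger&t<b.\end{cases}
$$

The triangle inequality gives $A_i(T_i\omega)\subseteq A_i(\omega)$. Let $Q_i$ be the image of $Q$ under $T_i$. Away from $\dagger$, its density with respect to $Q$ is

$$
g_i(z,t)=\exp\Big(-\lambda b+\frac{\langle z,v_i\rangle}{\sigma^2}-\frac{\|v_i\|^2}{2\sigma^2}\Big).
$$

We claim that every non-negative function $F$ of $(I,x)$ satisfies

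$$
\mathbb E_{Q^N}\Big[F\prod_{i\in I}g_i(\omega_i)\Big]\le\mathbb E_{Q_1\times\dots\times Q_N}[F]. \tag{5}
$$

Fix $J\subseteq[N]$ and let $F_J=F\,\mathbf 1\{I=J\}$. By Lemma 1, replacing $\omega_i$ by $T_i\omega_i$ for all $i\notin J$ cannot decrease $F_J$. Since $g_iQ\le Q_i$ as measures,

$$
\mathbb E_{Q^N}\Big[F_J\prod_{i\in J}g_i\Big]\le\int F_J\prod_{i\in J}(g_i\,dQ)\prod_{i\notin J}dQ_i\le\int F_J\prod_{i=1}^NdQ_i .
$$

Summing over $J$ proves (5).

*Step 2: two opposite shifts.* First take $v_i=-e_i$ and $b=r$, and call the product in (5) $X$. Under $Q_i$, the set $A_i(\omega_i)$ has the conditional law of $A_i^\circ$ given $\xi_i$, because the exponential law is memoryless. Hence

$$
\mathbb E_{Q^N}[\mathbf 1_{\mathcal E}X]\le\pi(\xi):=\Pr\{\mathbb V(x(A^\circ))>\epsilon,\ |I(A^\circ)|\le k\mid\xi_1,\dots,\xi_N\}.
$$

Next take $v_i=ae_i$ and $b=ar$, and call the product $Y$. With $F=1$, (5) gives $\mathbb E_{Q^N}Y\le1$.

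The terms linear in $z$ cancel in $X^aY$. Therefore, on $\mathcal E$,

$$
(X^aY)^{\frac1{1+a}}=\prod_{i\in I}\exp\Big(-\frac{2a\lambda r}{1+a}-\frac{a\|e_i\|^2}{2\sigma^2}\Big)\ge\exp(-k\kappa_a).
$$

Hölder's inequality now yields $Q^N(\mathcal E)\le\exp(k\kappa_a)\,\pi(\xi)^{a/(1+a)}$.

*Step 3: truncation.* The conditioning in Definition 5 multiplies probabilities by at most $(1-\gamma)^{-N}$. On the conditioning event, (4) shows that $A_i(\omega_i)$ is the ball actually used. Averaging over the scenarios and observations and applying Jensen's inequality completes the proof. ∎

It remains to bound the error-free experiment. We use a subsampling argument of the kind found in [15], [16].

**Theorem 1.** Let $\kappa=\frac{\ln2}2+\lambda r+\frac{r^2}{2\sigma^2}$ and $\epsilon_i=\max\{0,\epsilon-\rho_i/s_i\}$. For every $k$,

$$
\Pr\{\mathbb V(x^*)>\epsilon,\ |I^*|\le k\}\le(1-\gamma)^{-N}\exp\Big(k\kappa-\frac14\sum_{i=1}^N\epsilon_i\Big).
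$$

*Proof.* We may assume $\epsilon<1$. Fix $x$ with $\mathbb V(x)>\epsilon$. Under an optimal coupling, a sample from $\mathbb P_{N+1}$ lies outside $B(\xi_i,s_i)$ with probability at most $\rho_i/s_i$, by Markov's inequality. So $x$ satisfies $A_i^\circ$ with probability at most $1-\epsilon_i$. This observation is [7, Lemma 3].

Let $J$ be an independent, uniformly random subset of $[N]$. Given $A^\circ$ with $\mathbb V(x(A^\circ))>\epsilon$ and $|I(A^\circ)|\le k$, we have $J\supseteq I(A^\circ)$ with probability at least $2^{-k}$. In that case $\mathbb V(x_J(A^\circ))>\epsilon$, and $x_J(A^\circ)$ satisfies every $A_i^\circ$ with $i\notin J$.

Given $J$ and $(A_i^\circ)_{i\in J}$, this last event has probability at most $\prod_{i\notin J}(1-\epsilon_i)$. Averaging over $J$ gives

$$
\Pr\{\mathbb V(x(A^\circ))>\epsilon,\ |I(A^\circ)|\le k\}\le2^k\prod_{i=1}^N\Big(1-\frac{\epsilon_i}2\Big).
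$$

Apply Lemma 2 with $a=1$. ∎

### A. Convex Scenario Problems

**Theorem 2.** For all $L>1$ and $\epsilon,\beta\in(0,1)$, $N^*$ is at most an absolute constant times (1).

*Proof.* *Case $L\ge2$.* Use Definition 5 with $s_i=0$, $D=(L-1)r/3$ and $\Lambda=\ln(20/\epsilon)$. By (4), this is a design with enlargement $L$. Since $\gamma=\epsilon/10$, we have $(1-\gamma)^{-N}\le\exp(N\epsilon/9)$.

Theorem 1 with $k=d$ bounds the failure probability by $\exp(d\kappa-N\epsilon/8)$. The design is therefore valid when

$$
N\ge\frac8\epsilon\Big(d\kappa+\ln\frac1\beta\Big),\qquad \kappa=\frac{\ln2}2+\frac{3\Lambda}{L-1}+\frac{9(\sqrt p+\sqrt{2\Lambda})^2}{2(L-1)^2}. \tag{6}
$$

Here $\kappa=O(1+p/L^2+\ln(1/\epsilon)/L)$, and $L^{-2}\le\ln\frac{L^2}{L^2-1}$.

*Case $1<L<2$.* Here rounding suffices, analyzed as compression with side information [17]. Let $\delta=(L-1)r/2$, and fix an enumerated maximal $\delta$-separated subset of $\mathbf R^p$. Round $\eta_i$ to a nearest point $\hat\eta_i$ of this net and use $A_i=B(\hat\eta_i,r+\delta)$. Then (3) holds.

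The point $\hat\eta_i$ belongs to the list of net points in $B(\xi_i,r+\delta)$. By comparing volumes, this list has at most $K=(3+4/(L-1))^p$ entries.

For $N\ge d$, the solution is specified by $d$ indices and one list position for each. Every such specification defines a candidate that depends only on those $d$ true scenarios. The actual solution also satisfies the other $N-d$ true scenarios. Thus the failure probability is at most

$$
\binom NdK^d(1-\epsilon)^{N-d}\le\Big(\frac{6K}\epsilon\Big)^d\exp(-N\epsilon/2),
$$

where we used $\binom Nd(\epsilon/2)^d\le\exp(N\epsilon/2)$. Finally, $\frac{L^2}{L^2-1}\ge\max\{\frac43,\frac1{2(L-1)}\}$, so $\ln K=O(p\ln\frac{L^2}{L^2-1})$. ∎

For large $L$, the loss in the constants also disappears.

**Corollary 1.** In a static environment, under Assumption 2 and with $s_i=0$,

$$
\Pr\{\mathbb V(x^*)>\epsilon\}\le(1-\gamma)^{-N}\exp(d\kappa_a)\,\beta_0^{a/(1+a)}\qquad\text{for all }a>0 .
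$$

With $D=(L-1)r/3$ and $\Lambda=a=\sqrt L$, the right side tends to $\beta_0$ as $L\to\infty$.

*Proof.* The sets $A_i^\circ$ are i.i.d. and contain $\xi_i$, so any $x$ fails to satisfy a fresh copy with probability at least $\mathbb V(x)$. Combine Proposition 1 with Lemma 2. For the stated parameters, $\gamma\to0$ and $\kappa_a\to0$. ∎

### B. Non-convex Scenario Problems

Theorem 1 does not use convexity, so it also gives a certificate that is computed after solving.

**Corollary 2.** With probability at least $1-\beta$,

$$
\mathbb V(x^*)\le\frac1N\sum_{i=1}^N\frac{\rho_i}{s_i}+4\ln\frac1{1-\gamma}+\frac4N\Big((\kappa+\ln2)\,|I^*|+\ln\frac2\beta\Big).
$$

*Proof.* Let $\epsilon(k)$ be the right side with $k$ in place of $|I^*|$. Theorem 1 gives $\Pr\{\mathbb V(x^*)>\epsilon(k),\ |I^*|=k\}\le\beta2^{-k-1}$. Sum over $k\geq 0$. ∎

The size of any invariant set may be substituted for $|I^*|$, so a smallest one need not be found.

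## IV. Lower Bounds for Arbitrary Designs

Throughout this section, $d\ge2$, $\epsilon\le1/100$ and $\beta\le1/4$. We rescale so that $r=1$ and fix a valid design with $N$ observations.

The idea is to use the errors as a communication channel. Each of $d-1$ coordinates of the solution receives one symbol. Together the symbols name a set of scenarios that the sample missed, and the solution violates that set.

We begin with the terms that are present even without errors.

**Lemma 3.** $N\ge d/(6\epsilon)$ and $N\ge\ln(1/\beta)/(3\epsilon)$.

*Proof.* Take points $\zeta_0,\dots,\zeta_d$ at mutual distances greater than $L$. Give mass $2\epsilon/d$ to each $\zeta_j$ with $j\ge1$, and the rest to $\zeta_0$. Minimize $\sum_jx_j$ over $x\ge0$, with $f(x,\zeta_j)=1-x_j$ for $j\ge1$ and $f=-1$ elsewhere. Use no errors.

By (3), the solution violates exactly the unsampled points among $\zeta_1,\dots,\zeta_d$. All of them are unsampled with probability $(1-2\epsilon)^N\ge\exp(-3\epsilon N)$, which gives the second bound.

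Validity also requires at least $d/2$ of them to be sampled with probability at least $3/4$. By Markov's inequality, $4\epsilon N/d\ge3/4$. ∎

**Definition 6 (Transmissible alphabet).** Let $q\ge16$ be an integer. A *label* assigns to each symbol $a\in\{0,\dots,q-1\}$ a vector $v_a\in B(0,1)$ and a score function $\phi_a$ on $B(0,L+1)$. Each $\phi_a$ is either bounded and upper semicontinuous, or identically $-\infty$. At least one is of the first kind.

Given $n$ labels, sets $C_1,\dots,C_n$ and a symbol $w$, put

$$
S_a=\max_{i\le n}\ \max_{\zeta\in v_{i,w}+C_i}\phi_{i,a}(\zeta).
$$

Call $q$ *transmissible* if some distribution of labels has the following property. For every $n\in[1/(100\epsilon),N]$, all compact sets with $B(0,1)\subseteq C_i\subseteq B(0,L)$, and every $w$, i.i.d. labels give

$$
S_w\ge1+\max_{a\ne w}S_a \tag{7}
$$

with probability at least $0.98$.

**Lemma 4.** An integer $q\ge16$ is transmissible if it satisfies any one of

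$$
\text{(a) } q\le\frac{\epsilon^{-1/(3L)}}{600},\qquad \text{(b) } q\le\frac{\exp(p/(64L^2))}{400},\qquad \text{(c) } q\le(4(L-1))^{-p/4}.
$$

*Proof.* (a) Fix a unit vector $u$ and let $\theta=\ln(600q)$. Draw a uniform symbol $\alpha$ and an independent standard exponential variable $G$. Set

$$v_\alpha=u,\qquad \phi_\alpha(\zeta)=\theta\langle u,\zeta\rangle-\ln G.$$

For $a\ne\alpha$, set $v_a=0$ and $\phi_a=-\infty$.

Let $\pi_i$ be proportional to $\exp(\theta\max_{C_i}\langle u,\cdot\rangle)$, with $\sum_i\pi_i=1$. Each of these maxima lies in $[1,L]$, so $\pi_i\le(600q)^L/n$. The variable $X=\sum_i\pi_i\mathbf 1\{\alpha_i=w\}$ has mean $1/q$ and variance at most $\max_i\pi_i/q$. Chebyshev's inequality and $\epsilon\le(600q)^{-3L}$ give

$$
\Pr\{X<1/(2q)\}\le400\,\epsilon q\,(600q)^L\le0.01 .
$$

Given the $\alpha_i$, the variables $\exp(-S_w)$ and $\exp(-\max_{a\ne w}S_a)$ are independent exponentials. Their rates are in the ratio $600qX:(1-X)$. When $X\ge1/(2q)$, (7) therefore fails with probability at most $\exp(1)/(600qX)<0.01$.

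(b) Draw the $v_a$ independently and uniformly from the unit sphere. Independently draw $U$ uniformly from $[100N^2]$, and set

$$\phi_a(\zeta)=4\langle v_a,\zeta\rangle+10(L+1)U.$$

With probability at least $0.99$, the $n$ values of $U$ are distinct. Every score of the label with the largest $U$ then exceeds every score of the other labels by more than $1$. It suffices to consider that label and its set $C$.

The function $\psi(v)=\max_{\zeta\in C}\langle v,\zeta\rangle$ is $L$-Lipschitz, and

$$
\max_{\zeta\in v_w+C}\langle v_a,\zeta\rangle=\psi(v_a)+\langle v_a,v_w\rangle. \tag{8}
$$

By Lévy's inequality [18], an $L$-Lipschitz function on the sphere differs from its median by more than $t$ with probability at most $2\exp(-(p-2)t^2/(2L^2))$. Condition (b) forces $p\ge4$.

Let $\mu$ be the median of $\psi$. Except with probability $4q\exp(-p/(64L^2))\le0.01$, we have $|\psi(v_a)-\mu|\le1/4$ for all $a$, and $\langle v_a,v_w\rangle\le1/4$ for all $a\ne w$. Then (8) is at least $\mu+3/4$ for $a=w$ and at most $\mu+1/2$ otherwise. This gives (7).

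(c) Let $\delta=L-1$, so that $4\delta<1$. Here the label is deterministic.

Suppose $p\ge2$. A maximal $2\sqrt\delta$-separated subset of the unit ball of $\mathbf R^{p-1}$ has at least $(4\delta)^{-(p-1)/2}\ge q$ points. Lifting them to a hemisphere gives unit vectors with $\langle v_a,v_b\rangle\le1-2\delta$ for $a\ne b$. With $\phi_a=\langle v_a,\cdot\rangle/\delta$, we obtain $S_w\ge2/\delta$ and $S_a\le2/\delta-1$ for $a\ne w$.

Suppose $p=1$. Take $v_a=2a\delta\le1$. Let $\phi_a(\zeta)=a$ if $\zeta\ge1+2a\delta$, and $-1$ otherwise. Then $S_a=a$ for $a\le w$ and $S_a=-1$ for $a>w$. ∎

We now turn a transmissible alphabet into a convex problem.

**Lemma 5.** If $q$ is transmissible, then $4\epsilon N\ge\frac{d-1}4\ln q-\ln5$.

*Proof.* Put $m=d-1$ and suppose instead that $q^{m/4}\exp(-4\epsilon N)>5$.

Greedily choose a code $\mathcal C\subseteq\{0,\dots,q-1\}^m$ with pairwise Hamming distances greater than $m/2$. Each choice excludes at most $2^mq^{m/2}$ words, so $|\mathcal C|\ge q^{m/4}$. For $t\in\mathbf Z^m$, let $\operatorname{dec}(t)$ be a codeword nearest to $t\bmod q$.

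*Step 1: a random distribution.* Take $M$ cubes of side $\Gamma$ in $\mathbf R^p$, at mutual distances greater than $2L+2$. Give each *site* $\nu\in[M]$ the following data, all independent:

- a position $o_\nu$, uniform in the $\nu$-th cube;
- a type, equal to $0$ with probability $1/2$ and to each $j\in[m]$ with probability $1/(2m)$;
- a label, drawn as in Definition 6;
- for each $w\in\mathcal C$, a mark that is present with probability $3\epsilon$.

Let $W(w)$ be the set of sites of type $0$ that carry the mark $w$. The scenario distribution is uniform on the positions. Thus $\xi_i=o_{\nu_i}$, with $\nu_i$ independent and uniform on $[M]$.

*Step 2: the errors.* Call a codeword $w$ *missed* if $W(w)$ contains no sampled site. Given the types and the $\nu_i$, codewords are missed independently, each with probability at least $(1-3\epsilon)^N\ge\exp(-4\epsilon N)$. So a missed codeword exists with probability at least $1-\exp(-5)>0.99$.

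Let $w^*$ be the first missed codeword, or the first codeword if none is missed. A scenario at a site $\nu$ of type $j\ge1$ receives the error $v_{\nu,w_j^*}$. Other scenarios receive no error.

*Step 3: the problem.* Define $\tau_\nu=\max_a(q\lfloor\phi_{\nu,a}\rfloor+a)$. After adding a common multiple of $q$, these functions take values in a finite set $\{0,\dots,H\}$.

The variable is $x=(y,h)\in\mathbf R^m\times\mathbf R$. We minimize $h$ over $\chi=\{y\ge0,\ h\ge\|y\|^2\}$. For $\|\zeta\|\le L+1$, set

$$
f(x,o_\nu+\zeta)=\begin{cases}\tau_\nu(\zeta)-y_j&\nu\text{ of type }j\ge1,\\[2pt] \displaystyle\max_{t':\ \nu\in W(\operatorname{dec}(t'))}\Big[\|y\|^2+\frac{1-\|y-t'\|^2}2-h\Big]&\nu\text{ of type }0,\end{cases}
$$

where $t'$ ranges over $\{0,\dots,H\}^m$. Set $f=-1$ elsewhere, and whenever the maximum is empty.

Eliminating $h$ leaves a maximum of finitely many strongly convex functions, minimized over a translated orthant. Assumptions 1 and 2 therefore hold.

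Let $t_j$ be the largest value of $\tau_\nu(\zeta)$ with $\nu$ of type $j$ and $o_\nu+\zeta\in\mathcal U$, or $0$ if there is none. Every feasible point has $y\ge t$, and hence $h\ge\|t\|^2$.

Suppose that $w^*$ is missed and $\operatorname{dec}(t)=w^*$. By (3), $\mathcal U$ meets $B(o_\nu,L+1)$ only for sampled sites. So every imposed term of type $0$ has $t'\ne t$, and is non-positive at $(t,\|t\|^2)$. This point is therefore the solution. It violates every site of $W(w^*)$, through the term $t'=t$. Thus

$$
\mathbb V(x(\mathcal U))\ge|W(w^*)|/M. \tag{9}
$$

Each ratio $|W(w)|/M$ converges in probability to $3\epsilon/2$ as $M\to\infty$. With probability tending to one, all of them exceed $\epsilon$.

*Step 4: decoding succeeds.* Let $C_i=(\mathcal U-\eta_i)\cap B(0,L)$, which contains $B(0,1)$. If the sampled sites are distinct, then

$$\mathcal U\cap B(\xi_i,L+1)=\eta_i+C_i.$$

In that case $t$ is determined by the sets $C_i$, the sampled sites, and the types, labels and marks.

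Condition on distinct sampled sites and on the types, labels and marks. The observations are then independent and uniform on cubes translated by vectors of norm at most $1$. Removing these translations changes their joint law by at most $Np/\Gamma$ in total variation.

At a total cost of $N^2/M+Np/\Gamma$ in probability, we may therefore assume that the sampled sites are distinct and that $(\nu_i,C_i)_{i\le N}$ is independent of the types, labels and marks.

The number $n_j$ of sampled sites of type $j$ is now binomial. By Lemma 3, its mean is $N/(2m)\ge1/(12\epsilon)$. Chernoff's bound gives

$$
\Pr\{n_j<1/(100\epsilon)\}\le\exp\big(-0.88^2/(24\epsilon)\big)<0.04 .
$$

Given everything except the labels, $w^*$ and the $C_i$ are fixed and the labels are i.i.d. Definition 6 thus applies to the sampled sites of type $j$, and (7) implies $t_j\equiv w_j^*\pmod q$. Each coordinate is therefore wrong with probability at most $0.06$.

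By Markov's inequality, more than $m/4$ coordinates are wrong with probability at most $0.24$. Otherwise $\operatorname{dec}(t)=w^*$.

Combining this with Step 2 and (9), the design fails with probability at least $0.7$ once $M$ and $\Gamma$ are large. Some fixed realization of the site data does at least as badly. For that realization, the errors are functions of the sample and have norm at most $1$. This contradicts $\beta\le1/4$. ∎

**Theorem 3.** Let $d\ge2$, $p\ge1$, $L>1$, $\epsilon\le1/100$ and $\beta\le1/4$. Then $N^*$ lies between two positive absolute constants times (1). For $L=1$, no valid design exists.

*Proof.* The upper bound is Theorem 2.

Lemmas 3 and 5 give $d\ln q=O(\epsilon N)$ for every transmissible $q$. Let $q_0$ be any of the three right-hand sides in Lemma 4. If $q_0\ge16$, take $q=\lfloor q_0\rfloor$. Otherwise use $d\le6\epsilon N$. In both cases, $d\ln q_0$ is at most an absolute constant times $\epsilon N$. The same then holds for each of

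$$
d,\qquad \ln\frac1\beta,\qquad \frac{d\ln(1/\epsilon)}L,\qquad \frac{dp}{L^2},\qquad dp\ln\frac1{4(L-1)} .
$$

These quantities control (1), because

$$
\ln\frac{L^2}{L^2-1}\le\begin{cases}\dfrac4{3L^2}&L\ge2,\\[8pt] \ln\dfrac1{4(L-1)}+\dfrac7{L^2}&1<L\le2.\end{cases}
$$

Finally, a design with enlargement $1$ is a design for every $L>1$, and (1) diverges as $L\downarrow1$. ∎

## V. Numerical Illustration

The table evaluates the coefficient $\kappa$ in (6) at $\epsilon=0.01$. The entries come from the formula, not from simulation.

| | $L=11$ | $L=31$ | $L=101$ | $L\to\infty$ |
|---|---|---|---|---|
| $p=1$ | 3.71 | 1.23 | 0.59 | 0.35 |
| $p=100$ | 11.32 | 2.07 | 0.66 | 0.35 |

When the error bound is about one percent of the permitted radius, the sample size in (6) is less than twice its limiting value, even for $p=100$. With the same radius and no randomization, Proposition 2 rules out any distribution-free guarantee.

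## VI. Conclusion

Dependent observation errors can steer a robust scenario solution toward a region that the sample missed. Randomizing the centers and radii limits this effect, and (1) gives the remaining cost up to absolute constants.

The upper bounds require the added randomness to be independent of the errors. The lower bound concerns static environments, Euclidean errors and designs that do not inspect the optimization problem. It uses constraints that are discontinuous in the uncertainty, so smaller sample sizes remain possible for structured constraints or for methods tailored to a given problem.

## References

[1] A. Shukla, Q. Zhang and L. Xie, "Sample complexity of chance constrained optimization in dynamic environment," arXiv:2404.00608, 2024.

[2] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, 51(5), 2006.

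[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 19(3), 2008.

[4] M. C. Campi, S. Garatti and F. A. Ramponi, "A general scenario theory for nonconvex optimization and decision making," *IEEE Trans. Automat. Control*, 63(12), 2018.

[5] E. Erdoğan and G. Iyengar, "Ambiguous chance constrained problems and robust optimization," *Math. Program.*, 107, 2006.

[6] S.-H. Tseng, E. Bitar and A. Tang, "Random convex approximations of ambiguous chance constrained programs," *IEEE CDC*, 2016.

[7] S. Yan, F. Parise and E. Bitar, "Data-driven approximations of chance constrained programs in nonstationary environments," arXiv:2205.03748, 2022.

[8] M. C. Campi, A. Carè, L. G. Crespo, S. Garatti and F. A. Ramponi, "Risk analysis and design against adversarial actions," arXiv:2505.01130, 2025.

[9] F. Lauer, "Uniform risk bounds for learning with dependent data sequences," arXiv:2303.11650, 2023.

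[10] K. G. Larsen, C. Pabbaraju and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193, 2026.

[11] H. Ashtiani, V. Pathak and R. Urner, "Adversarially robust learning with tolerance," *ALT*, 2023.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[13] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.

[14] G. L. Miller, R. Peng and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

[15] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 4, 1989.

[16] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *COLT*, 2020.

[17] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

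[18] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

## Appendix: Proof of Proposition 2

Choose unit vectors $u_1,\dots,u_M\in\{0\}\times\mathbf R^2$ whose second coordinates are positive and linearly independent over the rationals. Let the scenarios be uniform on the points $\Gamma u_\nu$, with $\Gamma$ chosen below. Writing coordinates as superscripts, set

$$
\eta_i=\xi_i+(t,0,0),\qquad t=\frac r{N\Gamma}\sum_{j=1}^N\xi_j^{(2)}\in(0,r].
$$

The number $t$ ranges over a finite set $\mathcal T$ that does not depend on $\Gamma$. By rational independence, it determines the set $S(t)\subset[M]$ of sampled indices.

Let $\delta$ be the least gap in $\mathcal T$, and put $R=\max_ir_i$ and $\mu=\delta^2/(4R+4)$. Minimize $h$ over $\{(y,h):h\ge y^2\}$. Let $f$ be the maximum of $\zeta^{(1)}-R-y$ and the terms

$$
y^2-h+\frac{\delta^2}4-\frac{(y-t')^2}2+\mu\big(\langle u_\nu,\zeta\rangle-\Gamma\big),\qquad t'\in\mathcal T,\ \nu\notin S(t').
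$$

This function is jointly convex, and Assumptions 1 and 2 hold as in Lemma 5.

Imposing the first term on all the balls is equivalent to $y\ge t$, so every feasible point has $h\ge t^2$. We check that $(t,t^2)$ is feasible. For $\zeta\in B(\eta_i,r_i)$ we have $\langle u_\nu,\zeta\rangle\le\langle u_\nu,\xi_i\rangle+R$.

A term with $t'\ne t$ is at most $-\delta^2/4+\mu R\le0$. In a term with $t'=t$, the index $\nu$ is unsampled, so the term is at most

$$
\frac{\delta^2}4+\mu R-\mu\Gamma\Big(1-\max_{\nu\ne\nu'}\langle u_\nu,u_{\nu'}\rangle\Big).
$$

This is negative for large $\Gamma$. Hence $(t,t^2)$ is the solution.

At each unsampled point $\Gamma u_\nu$, the term indexed by $(t,\nu)$ equals $\delta^2/4>0$. There are at least $M-N$ such points, so the violation probability is at least $1-N/M$. ∎
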